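# THE COMPLEXITY OF NONLINEAR PROXIMAL ALTERNATING DIRECTIONS METHODS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how many subproblems are needed to reduce the normalized gap of a two-block monotone variational inequality with $l$ coupling constraints to $\varepsilon$. The method is deterministic and sees the operators only through subproblems, but it may choose arbitrary monotone proximal terms adaptively. We prove that the answer has order $l\log(1+1/(l\varepsilon))$ for the Euclidean norm and all $\varepsilon\le1$, and for every norm when $\varepsilon\le1/l$. A fixed quadratic penalty attains this order, and the lower bound already holds for smooth convex programs. In these cases, solving $q\le e^{cl}$ subproblems per block in parallel saves at most a factor $O(\log 8q)$. We also deduce that a deterministic first-order method with $q\le e^{cl}$ evaluations per round needs $\Omega(l\log(1/\varepsilon)/\log 8q)$ rounds to minimize a 1-Lipschitz convex function on the Euclidean unit ball to accuracy $\varepsilon\le l^{-2}$.

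*Key words and phrases:* Alternating directions method, Bregman function, Oracle complexity, Parallel complexity, Structured variational inequalities.

*2020 Mathematics Subject Classification.* Primary 90C60, 65K15. Secondary 90C25, 52A23.

## 1. INTRODUCTION

The structured variational inequality (SVI) asks for $u^*\in\Omega$ such that

$$(u'-u^*)^\top F(u^*)\ge0,\qquad\forall u'\in\Omega,\tag{1.1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\qquad\Omega=\{(x,y)\in\mathbb X\times\mathbb Y\mid Ax+By=b\}.$$

Here $\mathbb X\subset\mathbb R^{n_1}$ and $\mathbb Y\subset\mathbb R^{n_2}$ are closed and convex, $f$ and $g$ are monotone, and $b\in\mathbb R^l$. Extending the method of He, Liao, Han and Yang [4], Li [7] introduced the nonlinear proximal alternating directions method (NPADM). Its iterates satisfy, for all $x'\in\mathbb X$ and $y'\in\mathbb Y$,

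$$\begin{aligned}
&(x'-x^{k+1})^\top\{f(x^{k+1})-A^\top[\lambda^k-\beta(Ax^{k+1}+By^k-b)]+\nabla\varphi(x^{k+1})-\nabla\varphi(x^k)\}\ge0,\\
&(y'-y^{k+1})^\top\{g(y^{k+1})-B^\top\lambda^{k+1}+\nabla\psi(y^{k+1})-\nabla\psi(y^k)\}\ge0,\\
&\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b),
\end{aligned}\tag{1.2}$$

where $\varphi$ and $\psi$ are Bregman functions. Li proved convergence and left their choice for future research. We ask how much the best choice can achieve, even if it is revised at every iteration.

The quadratic method has an $O(1/k)$ ergodic rate [5], and Bregman variants can improve its dependence on the dimension [18]. Lower bounds of order $1/k$ are known for Euclidean proximal steps [19, 6]. They need a dimension that grows with $k$, so they say nothing once the number of iterations exceeds $l$. In fixed dimension, the classical bound $l\log(1/\varepsilon)$ of Nemirovski and Yudin [12] concerns local oracles, as does recent work on nonstandard geometries [3]. The subproblems in (1.2) are not local: without its penalty and proximal terms, a single subproblem solves any one-block problem exactly.

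Let $N_q(\varepsilon)$ be the number of rounds that a deterministic method needs to reach accuracy $\varepsilon$, when each round contains up to $q$ subproblems per block with arbitrary monotone proximal terms. It depends on the norm in which the constraints are measured. Section 2 gives the precise definition. Put

$$\Gamma(l,\varepsilon)=l\log\Big(1+\frac1{l\varepsilon}\Big).$$

Our main result, Theorem 5.2, is that

$$c\,\Gamma(l,\varepsilon)\le N_1(\varepsilon)\le C\,\Gamma(l,\varepsilon)\tag{1.3}$$

with absolute constants, for the Euclidean norm when $\varepsilon\le1$ and for every norm when $\varepsilon\le1/l$. The upper bound uses one fixed quadratic penalty. In these cases, therefore, no choice of Bregman functions saves more than a constant factor over the best use of quadratic subproblems. For general norms, the threshold $1/l$ is sharp up to a logarithm (Theorem 5.3).

The lower bound extends to $q\le e^{cl}$ with the loss of a factor $O(\log 8q)$. This also bears on the parallel complexity of convex minimization. Nemirovski [10] proved that $q$ parallel first-order oracles need $\Omega((l/\log 2ql)^{1/3}\log(1/\varepsilon))$ rounds on the cube. On the ball, Bubeck et al. [2] obtained lower bounds of up to about $\sqrt l$ rounds for polynomial $q$, valid also for randomized methods. For deterministic methods and polynomially small $\varepsilon$, Corollary 5.4 raises the exponent of $l$ to the optimal value $1$.

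The upper bound combines the center of gravity method [12], accuracy certificates [11], and deep cuts of the kind used for nonexpansive maps in [16]. The lower bound distributes a chain of hidden directions between two functions, as in [1, 19], and it has two further ingredients. An interpolation lemma makes each answer consistent with the earlier ones, at the cost of one new direction to be avoided. A vector balancing walk, which freezes nearly tight constraints in the manner of [9], then lets the chain continue indefinitely in fixed dimension.

Section 2 fixes the model and lists the tools that we quote. Section 3 presents a method and bounds its complexity. Section 4 constructs the hard problems, Section 5 proves the complexity theorems, and Section 6 records what remains open.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\mathbb B^d$ for its unit ball in $\mathbb R^d$. Fix any norm $\|\cdot\|$ on $\mathbb R^l$, with unit ball $K$, dual norm $\|\cdot\|_*$ and dual ball $K^\circ$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

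**Assumption A:** $f$ and $g$ are continuous and monotone. Either $A$ has full column rank or $\mathbb X$ is bounded, and likewise for $B$ and $\mathbb Y$.

**Assumption B:** There are $u^*\in\Omega$ and $\lambda^*\in\mathbb R^l$ with $\|Ax^*\|\le\frac12$, $\|\lambda^*\|_*\le\frac12$ and

$$(u-u^*)^\top F(u^*)\ge\lambda^{*\top}(Ax+By-b),\qquad\forall u\in\mathbb X\times\mathbb Y.$$

Other a priori bounds reduce to these by scaling the norm and $F$.

**Definition 2.1. Gap.** For $\bar u\in\mathbb X\times\mathbb Y$, let

$$\operatorname{Gap}(\bar u)=\sup_{u'\in\Omega,\ \|Ax'\|\le1}(\bar u-u')^\top F(u')+\|A\bar x+B\bar y-b\|.$$

Assumption B gives $\operatorname{Gap}(\bar u)\ge\frac12\|A\bar x+B\bar y-b\|$.

**Definition 2.2. Method.** A *query* to the $x$-block is any monotone set-valued map $M$ on $\mathbb R^{n_1}$. The *answer* is the set, possibly empty, of all $x\in\mathbb X$ for which some $\mu\in M(x)$ satisfies

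$$(x'-x)^\top[f(x)+\mu]\ge0,\qquad\forall x'\in\mathbb X.$$

The answer includes the values of $f$ on this set and, for a convex program, the objective values of the block. Queries to the $y$-block are defined in the same way.

A *method of width $q$* knows the norm, $\mathbb X,\mathbb Y,A,B$ and $b$. In each round it makes at most $q$ queries to each block. Its queries, and its output $\bar u\in\mathbb X\times\mathbb Y$, are arbitrary deterministic functions of the answers from earlier rounds. We let $N_q(\varepsilon)$ be the least $k\ge1$ such that some method of width $q$ with $k$ rounds achieves $\operatorname{Gap}(\bar u)\le\varepsilon$ on every SVI satisfying Assumptions A and B.

**Remark 2.1.** An iteration of (1.2) takes two rounds of width one, however $\varphi$, $\psi$ and $\beta$ are chosen from the past answers. The model also covers barrier kernels, arbitrary multiplier updates, extrapolation and averaging. Evaluation of $f$ at $z$ is the query with graph $\{z\}\times\mathbb R^{n_1}$.

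Let $\zeta$ be a standard Gaussian vector in $\mathbb R^l$, and put $w(Z)=\mathbf E\max_{v\in Z}v^\top\zeta$ for compact $Z$.

**Lemma 2.1.**

(i) ([8], Grünbaum's inequality) *For a finite measure with log-concave density, every half-space whose boundary passes through the barycenter carries at most the fraction $1-1/e$ of the mass.*

(ii) ([15]) *For any vectors $v_i$ and numbers $\alpha_i\ge0$, we have $\mathbf P(|v_i^\top\zeta|\le\alpha_i\ \forall i)\ge\prod_i\mathbf P(|v_i^\top\zeta|\le\alpha_i)$.*

(iii) ([17], the McMullen–Vitale inequality) *For compact $Z$, we have $\mathbf E\exp\max_{v\in Z}(v^\top\zeta-\frac12|v|^2)\le e^{w(Z)}$.*

**Lemma 2.2.** *There is an absolute constant $C_0\ge1$ with the following properties.*

(i) *For some invertible matrix $G$, each of $GK$ and $(GK)^\circ$ is covered by $e^{C_0l}$ translates of $\mathbb B^l$.*

(ii) *For some invertible matrix $G$, both $w(GK)$ and $w((GK)^\circ)$ are at most $C_0\sqrt{l\log 2l}$.*

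(iii) *There are a subspace $V\subset\mathbb R^l$ and a linear map $\pi:V\to\mathbb R^d$, with $d\ge l/2$, such that $\mathbb B^d\subset\pi(K\cap V)\subset C_0\mathbb B^d$.*

*Proof.* These are Milman's ellipsoid theorem, the estimate of Figiel, Tomczak-Jaegermann and Pisier, and Milman's quotient of subspace theorem. See [13]. ∎

## 3. A CENTERED ALTERNATING DIRECTIONS METHOD AND ITS MAIN PROPERTIES

Put $Z=K+K^\circ$, and let $\nu$ be the measure on $\mathbb R^l$ with the log-concave density

$$(2\pi\varepsilon)^{-l/2}\exp\big(-\operatorname{dist}(p,Z)^2/2\varepsilon\big),$$

where the distance is Euclidean. Start from $S_0=\mathbb R^l$ and repeat the following steps for $t=1,2,\dots$.

**Step 1.** *Let $p_t$ be the barycenter of $\nu$ restricted to $S_{t-1}$.*

**Step 2.** *Find $x_t\in\mathbb X$ such that, with $\lambda_t=p_t-Ax_t$,*

$$(x'-x_t)^\top[f(x_t)-A^\top\lambda_t]\ge0,\qquad\forall x'\in\mathbb X.$$

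**Step 3.** *Find $y_t\in\mathbb Y$ such that, with $r_t=Ax_t+By_t-b$,*

$$(y'-y_t)^\top[g(y_t)-B^\top(\lambda_t-r_t)]\ge0,\qquad\forall y'\in\mathbb Y.$$

**Step 4.** *Put $a_t(p)=r_t^\top(p_t-p)-|r_t|^2$. Stop if $\max_{p\in Z}\min_{i\le t}a_i(p)\le\varepsilon$. Otherwise put $S_t=\{p\in S_{t-1}\mid r_t^\top(p-p_t)\le0\}$.*

On stopping, the minimax theorem gives convex weights $\alpha_i$ with $\sum_i\alpha_ia_i\le\varepsilon$ on $Z$. The output is $\bar u=\sum_i\alpha_iu_i$.

Steps 2 and 3 form a Peaceman–Rachford sweep. Their subproblems are continuous and either coercive or posed on a compact set, so they are solvable.

**Lemma 3.1.** *For any choice of the points $p_t$ and any convex weights $\alpha_t$,*

$$\operatorname{Gap}\Big(\sum_t\alpha_tu_t\Big)\le\max_{p\in Z}\sum_t\alpha_ta_t(p).$$

*Proof.* Let $u'\in\Omega$ with $Ax'\in K$, and let $\lambda'\in K^\circ$. Put $v=A(x_t-x')$, so that $B(y_t-y')=r_t-v$. Monotonicity and Steps 2 and 3 give

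$$(u_t-u')^\top F(u')-\lambda'^\top r_t\le\lambda_t^\top v+(\lambda_t-r_t)^\top(r_t-v)-\lambda'^\top r_t=a_t(Ax'+\lambda').$$

Average over $t$ and take the supremum over $u'$ and $\lambda'$. ∎

**Lemma 3.2.** *The method stops after at most $1+\log_{3/2}\nu(\mathbb R^l)$ iterations, with $\operatorname{Gap}(\bar u)\le\varepsilon$.*

*Proof.* Suppose that it has not stopped after $k$ iterations. Then some $p'\in Z$ satisfies

$$r_t^\top(p_t-p')>\varepsilon+|r_t|^2\ge2\sqrt\varepsilon\,|r_t|,\qquad t\le k.$$

Thus $r_t\ne0$, and $p'+\sqrt\varepsilon\,\zeta\in S_k$ whenever $|r_t^\top\zeta|\le2|r_t|$ for all $t\le k$. The measure $\nu$ dominates the law of $p'+\sqrt\varepsilon\,\zeta$. Lemma 2.1(i) and (ii) therefore give

$$0.95^k\le\nu(S_k)\le(1-1/e)^k\nu(\mathbb R^l).$$

Hence the next barycenter exists, and $(3/2)^k\le\nu(\mathbb R^l)$. The bound on the gap follows from Lemma 3.1. ∎

**Theorem 3.3.** *Let $0<\varepsilon\le1$. For every norm, $N_1(\varepsilon)\le C\sqrt{l\log(2l)/\varepsilon}$. If $\varepsilon\le1/l$, or if the norm is Euclidean, then $N_1(\varepsilon)\le C\,\Gamma(l,\varepsilon)$. Each bound is attained with one fixed quadratic penalty.*

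*Proof.* Replacing $A,B,b,K$ by $GA,GB,Gb,GK$ leaves the gap unchanged and amounts to using the penalty matrix $G^\top G$.

With $G$ from Lemma 2.2(ii), the substitution $p=\sqrt\varepsilon\,\zeta$ and Lemma 2.1(iii) give

$$\log\nu(\mathbb R^l)\le w(Z)/\sqrt\varepsilon\le2C_0\sqrt{l\log(2l)/\varepsilon}.$$

This proves the first bound.

Next let $\rho=\sqrt{l\varepsilon}\le1$, and take $G$ from Lemma 2.2(i). Then $Z$ is covered by $e^{2C_0l}(5/\rho)^l$ balls of radius $\rho$. Since $\operatorname{dist}(p,\rho\mathbb B^l)^2\ge\frac12|p|^2-\rho^2$, each ball contributes at most $(2e)^{l/2}$ to $\nu(\mathbb R^l)$. Hence $\log\nu(\mathbb R^l)\le C\,\Gamma(l,\varepsilon)$.

Finally, let the norm be Euclidean and $\varepsilon>1/l$. Replace Step 1 by the classical rule $p_1=0$, $p_{t+1}=p_t-2r_t$. Then $4a_t(p)=|p_t-p|^2-|p_{t+1}-p|^2$. By Lemma 3.1, the average of $k$ iterates has gap at most $1/k$. This suffices, because $\Gamma(l,\varepsilon)\ge(\log2)/\varepsilon$ in this range. ∎

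## 4. HARD PROBLEMS AND THEIR MAIN PROPERTIES

In this section we consider the convex program

$$\min\{\Theta_+(x)+\Theta_-(y)\mid x-y=0,\ x,y\in\mathbb R^d\},\tag{4.1}$$

and we construct $\Theta_\pm$ while the method runs.

**Definition 4.1. Record.** A *record* is a pair $(z,L)$ consisting of a point and an affine function. A convex function $\Phi$ *fits* it if $\Phi\ge L$ and $\Phi(z)=L(z)$. Given a convex function $\gamma$ and a set $\mathbb S$, the record is *harmless* for $(\gamma,\mathbb S)$ if $L\le\gamma$ on $\mathbb S$ and $\gamma(z)\le L(z)$.

The first lemma adjusts an arbitrary quadratic so that it agrees with all past answers. Each new answer then restricts the future no more than one tangent of that quadratic does.

**Lemma 4.1.** *Let finitely many records $(z_i,L_i)$ be fitted by one convex function, and let $h$ be a strongly convex quadratic. There is a finite convex function $\tilde h$ that fits these records and has the following property. With every record $(z,L)$ fitted by $\tilde h$, one can associate a record $(z',L')$ fitted by $h$ such that, for every $(\gamma,\mathbb S)$, if $(z',L')$ and all $(z_i,L_i)$ are harmless, then so is $(z,L)$.*

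*Proof.* Put $h_0=\max\{h,\max_iL_i\}$, and define $\tilde h$ through its conjugate:

$$\tilde h^*(\mu)=\max\Big\{h_0^*(\mu),\ \max_i\,[\mu^\top z_i-L_i(z_i)]\Big\}.\tag{4.2}$$

Thus $\tilde h$ is the supremum of the affine functions $L$ with $L\le h_0$ and $L(z_i)\le L_i(z_i)$ for all $i$. Every $L_j$ is such a function. Hence $\tilde h$ is finite and fits the given records.

Let $\tilde h$ fit $(z,L)$, and put $\mu=\nabla L$. Since $h_0$ is strongly convex, $h_0^*$ is differentiable. Let $z'=\nabla h_0^*(\mu)$, and let $L'$ be the tangent of $h$ at $z'$. Suppose that $(z',L')$ and all $(z_i,L_i)$ are harmless.

Since $\mu\in\partial h_0(z')$, the affine function $h_0(z')+\mu^\top(\cdot-z')$ is a convex combination of $L'$ and the $L_i$. It majorizes $L$. Hence $L\le\gamma$ on $\mathbb S$.

Since $z\in\partial\tilde h^*(\mu)$, the point $z$ is a convex combination of those points $z',z_i$ whose terms are active in (4.2). Note that $\tilde h^*(\mu)=-L(0)$. If the first term is active, then $L(z')=h_0(z')\ge L'(z')\ge\gamma(z')$. If the $i$th term is active, then $L(z_i)=L_i(z_i)\ge\gamma(z_i)$. Convexity now gives $\gamma(z)\le L(z)$. ∎

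The position of the solution will be decided by a game.

**Definition 4.2. Walk.** Fix integers $T\ge m\ge1$ and numbers $\sigma_1\ge\dots\ge\sigma_T>0$, the last $m$ of which are equal. Put

$$\sigma_{T+1}=0,\qquad s_t=(-1)^{t-1},\qquad\theta_t=\frac{s_t}2\Big(1+\frac{\sigma_{t+1}^2}{\sigma_t^2}\Big).$$

At each stage $t=1,\dots,T$, an opponent shows $q$ unit vectors in $\mathbb R^d$, and a walker then chooses a step $e_t$ with $|e_t|=\sigma_t$. Let $U_t=\sum_{i\ge t}e_i$ and $W_t=\sum_{i\ge t}\theta_ie_i$. The walker *wins* if the following hold for every $t$:

- **(W1)** $\omega^\top U_t\le\sigma_t/4$ and $s_t\omega^\top W_t\le\sigma_t/4$ for each $\omega$ shown at stage $t$.
- **(W2)** The sums $\sum_{t\le i<j}\theta_ie_i^\top e_j$ and $\sum_{t\le i<j}\theta_je_i^\top e_j$ have absolute value at most $\sigma_t^2/16$.
- **(W3)** $|U_t|,|W_t|\le2\sigma_t\sqrt m$, and $|U_{T-m+1}|=\sigma_T\sqrt m$.

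The coefficients satisfy $|\theta_t|\le1$, and telescoping gives

$$\sum_{i\ge t}\theta_i\sigma_i^2=s_t\sigma_t^2/2.\tag{4.3}$$

**Lemma 4.2.** *Divide $T=(J+1)m$ stages into consecutive phases $0,\dots,J$ of length $m$, and let $\sigma_t=\rho_p:=256^{-p}\sigma_1$ in phase $p$. The walker has a winning strategy if $d\ge2048\,m\log 8q$, and also if $m=q=1$.*

*Proof.* If $m=q=1$, answer the vector $\omega$ by $e_t=-\sigma_t\omega$. This step contributes nonpositively to both expressions in (W1), and the later steps have total length at most $\sigma_t/255$. Also $\sum_{t\le i<j}\sigma_i\sigma_j\le\sigma_t^2/16$. Conditions (W1)–(W3) follow.

Now let $d\ge2048\,m\log 8q$, and consider phase $p$. A *test vector of age $a$* is a vector shown in phase $p-a$, where $a\ge0$, or a normalized step of phase $p-a$, where $a\ge1$. There are at most $2qm$ test vectors of each age. To a test vector $\omega$ of age $a$ we attach two *counters*,

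$$8\cdot4^{-a}\rho_p^{-1}\,\omega^\top\sum e_t\qquad\text{and}\qquad8\cdot4^{-a}\rho_p^{-1}\,\omega^\top\sum\theta_te_t.$$

The sums run over the steps made so far in phase $p$ after $\omega$ appeared. The counters of vectors not yet shown are zero. A *tail of length $j$* of a phase is a sum $\sum e_i$ or $\sum\theta_ie_i$ over its last $j$ stages.

We claim that the walker can ensure the following.

(a) The steps of phase $p$ are mutually orthogonal.

(b) For each $a\ge1$, they are orthogonal to every tail of phase $p-a$ whose length is a multiple of $2^a$.

(c) All counters stay in $[-1,1]$.

Put $\kappa=4\log 8q$. Summing over all counters $y$, with ages $a(y)$, define

$$\Psi=\sum_y e^{-2^{a(y)}\kappa/2}\cosh\big(2^{a(y)}\kappa y\big).$$

At the start of the phase, $\Psi\le8qm\,e^{-\kappa/2}=m/(8q)$. We maintain, after $j\le m$ steps, the bound

$$\Psi\le\frac m{8q}\left(\frac{e^{64\kappa^2/d}}{1-1/(2m)}\right)^j\le2m.\tag{4.4}$$

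The second inequality holds because $d\ge512\kappa m$ and $(1-1/(2m))^m\ge\frac12$.

Call a counter *critical* if $|y|\ge\frac12$. Each critical counter contributes at least $\frac12$ to $\Psi$, so there are at most $4m$ of them. We require the next step to satisfy (a) and (b) and to be orthogonal to the test vectors of all critical counters. These are at most $m+2m+4m\le d/2$ linear conditions.

Let $e$ be uniformly distributed on the unit sphere of the remaining subspace, whose dimension is at least $d/2$. Then $\mathbf E\exp(v^\top e)\le\exp(|v|^2/d)$ for every $v$. The step $\rho_pe$ changes the argument of each hyperbolic cosine by some $v^\top e$ with $|v|\le8\kappa$. Hence the expected new value of $\Psi$ is at most $e^{64\kappa^2/d}\Psi$.

The same moment bound gives $\mathbf P(|\omega^\top e|>\frac1{16})\le2e^{-d/1024}$ for unit $\omega$. So, outside an event of probability at most

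$$8qm\,(8q)^{-2m}\le\frac1{2m},$$

every counter of age $0$ or $1$ changes by at most $\frac12$. Older counters always change by at most $\frac12$. Since $\Psi\ge0$, some $e$ outside this event preserves (4.4), and the walker takes the step $\rho_pe$. Critical counters do not move, so (c) is preserved as well. This proves the claim.

Property (a) gives (W3). For $\omega$ shown at stage $t$, property (c) gives

$$|\omega^\top U_t|,\ |\omega^\top W_t|\le\frac{\sigma_t}8\sum_{a\ge0}64^{-a}\le\frac{\sigma_t}4,$$

which is (W1).

In (W2), pairs within one phase contribute nothing. The pairs with $i$ in phase $p$ and $j$ in phase $p+a$ contribute $R^\top S$. Here $R$ is a tail of phase $p$, and $S$ is $\sum e_j$ or $\sum\theta_je_j$ over phase $p+a$. Split $R$ into a tail whose length is a multiple of $2^a$ and fewer than $2^a$ single terms. By (b) and (c),

$$|R^\top S|\le2^a\rho_p\cdot4^a\rho_{p+a}=32^{-a}\rho_p^2.$$

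Summing over $a\ge1$, and over the phases $p$ from that of stage $t$ onward, gives (W2). ∎

The next lemma turns a won game into a hard problem.

**Lemma 4.3.** *Fix a method for (4.1) of width $q$ with $k$ rounds, and a game with $T\ge2k+m$. Put $\delta=\sigma_T/(32\sqrt m)$. The opponent has a deterministic strategy such that every play won by the walker yields*

- *strongly convex $C^1$ functions $\Theta_\pm$,*
- *points $\hat x$ and $\hat\lambda$ on the segments $[0,U_1]$ and $[0,W_1]$ with $\nabla\Theta_\pm(\hat x)=\pm\hat\lambda$, and*
- *a point $x'$ with $|x'-\hat x|\le\delta$,*

*for which the output of the method satisfies*

$$(\bar x-x')^\top\nabla\Theta_+(x')+(\bar y-x')^\top\nabla\Theta_-(x')-\hat\lambda^\top(\bar x-\bar y)\ge\frac{\sigma_T^2}{128}.\tag{4.5}$$

*If $\sigma_1\sqrt m\le1$, then also $|\Theta_\pm(x)|\le C(1+|x|^2)$ for all $x$.*

*Proof.* Put $\tau=\delta/(16\sigma_1\sqrt m)$. For a finite convex function $\Phi$, define

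$$\mathcal R\Phi(x)=\min_z\Big\{\Phi(z)+\frac{|x-z|^2}{2\tau}\Big\}+\frac\tau2|x|^2.$$

This function is strongly convex and $C^1$.

Given a query $M$, extend it to a maximal monotone map $\bar M$. Then $\nabla\mathcal R\Phi+\bar M$ has exactly one zero $x$. The answer to $M$ is $\{x\}$ if $-\nabla\mathcal R\Phi(x)\in M(x)$, and it is empty otherwise. Let $z$ attain the minimum defining $\mathcal R\Phi(x)$. The *record of the query* is

$$\big(z,\ \Phi(z)+\tau^{-1}(x-z)^\top(\cdot-z)\big).$$

The function $\Phi$ fits this record. If another finite convex function $\Phi'$ fits it, then $\mathcal R\Phi'$ has the same value and gradient at $x$, and hence gives the same answer to $M$.

*The opponent.* Define

$$X_t=\sum_{i<t}e_i,\qquad P_t(x)=\sum_{i<t}\theta_ie_i^\top(x-X_{i+1}),\qquad h_t(x)=s_tP_t(x)+\tfrac12|x-X_t|^2-\tfrac14\sigma_t^2.$$

These are known at the start of stage $t$.

At stage $t\le2k$, the opponent treats the queries made in round $\lceil t/2\rceil$ to the block with sign $s_t$. It applies Lemma 4.1 to $h_t$ and the earlier records of that block, answers the queries using $\mathcal R\tilde h_t$, and stores their records. All records of the block are then fitted by $\tilde h_t$, so the procedure can continue. For each new record, with associated point $z'$, it shows a unit vector $\omega$ such that $z'=X_t+\alpha\omega$ with $\alpha\ge0$.

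At stage $t_0=T-m+1$ the output is known, and the opponent shows the direction of $\bar z-X_{t_0}$, where $\bar z=(\bar x+\bar y)/2$. All other vectors shown are fixed arbitrarily.

*All records are harmless.* Suppose that the walker wins. Put

$$x^\circ=U_1,\qquad\mathbb S=x^\circ+\delta\mathbb B^d,\qquad\gamma_\pm(x)=\pm P_{T+1}(x)+H(x-x^\circ),$$

where $H(v)=\frac12|v|^2$ for $|v|\le\delta$ and $H(v)=\delta|v|-\frac12\delta^2$ otherwise. Thus $H$ is convex and $0\le H(v)\le\delta|v|$.

The affine function $\Delta_t=s_t(P_{T+1}-P_t)$ has gradient $s_tW_t$. By (W2) and (4.3),

$$|\Delta_t(x^\circ)|\le\frac{\sigma_t^2}{16},\qquad\Delta_t(X_t)\le-\frac{\sigma_t^2}2+\frac{\sigma_t^2}{16}.\tag{4.6}$$

Moreover $\delta\le\sigma_t/4$, and (W3) gives $\delta|U_t|,\ \delta|W_t|\le\sigma_t^2/16$.

Let $L'$ be the tangent of $h_t$ at an associated point $z'=X_t+\alpha\omega$. For $x\in\mathbb S$, condition (W1) and (4.6) give

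$$\begin{aligned}
L'(x)-\gamma_{s_t}(x)&\le-\Delta_t(x)+\alpha\omega^\top(x-X_t)-\frac{\alpha^2}2-\frac{\sigma_t^2}4\\
&\le\frac{\sigma_t^2}8+\frac{\alpha\sigma_t}2-\frac{\alpha^2}2-\frac{\sigma_t^2}4\le0.
\end{aligned}$$

Similarly,

$$\begin{aligned}
\gamma_{s_t}(z')-h_t(z')&\le\Delta_t(X_t)+\alpha s_t\omega^\top W_t+\delta(\alpha+|U_t|)-\frac{\alpha^2}2+\frac{\sigma_t^2}4\\
&\le-\frac{\sigma_t^2}8+\frac{\alpha\sigma_t}2-\frac{\alpha^2}2\le0.
\end{aligned}$$

So $(z',L')$ is harmless for $(\gamma_{s_t},\mathbb S)$. By Lemma 4.1 and induction on $t$, every stored record of the block $\pm$ is harmless for $(\gamma_\pm,\mathbb S)$.

Let $\Phi_\pm$ be the maximum of $\gamma_\pm$ and the affine functions stored for that block. It fits all the records of the block, and it equals $\gamma_\pm$ on $\mathbb S$. Therefore the functions $\Theta_\pm=\mathcal R\Phi_\pm$ reproduce every answer that was given.

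*The error.* Let $|x-x^\circ|\le\delta/2$. Since $\tau|W_1|\le\delta/8$, the point $x^\circ+(x-x^\circ\mp\tau W_1)/(1+\tau)$ is interior to $\mathbb S$, and it attains the minimum defining $\mathcal R\Phi_\pm(x)$. It follows that

$$\nabla\Theta_\pm(x)=\pm\hat\lambda+\eta(x-\hat x),$$

where

$$\hat\lambda=\frac{W_1}{1+\tau},\qquad\hat x=\frac{x^\circ}{1+\tau+\tau^2},\qquad\eta=\frac{1+\tau+\tau^2}{1+\tau}\ge1.$$

Note that $|\hat x-x^\circ|\le2\tau|U_1|\le\delta/4$.

Write $\bar z=X_{t_0}+\alpha\omega$, with the vector $\omega$ shown at stage $t_0$. By (W1) and (W3),

$$|\bar z-x^\circ|^2\ge\alpha^2-\frac{\alpha\sigma_T}2+m\sigma_T^2\ge\frac9{16}m\sigma_T^2.$$

Take $x'=\hat x+\frac\delta4(\bar z-\hat x)/|\bar z-\hat x|$. The left side of (4.5) equals

$$\frac{\eta\delta}2\Big(|\bar z-\hat x|-\frac\delta4\Big)\ge\frac\delta2\Big(\frac34\sigma_T\sqrt m-\frac\delta2\Big)\ge\frac\delta4\sigma_T\sqrt m=\frac{\sigma_T^2}{128}.$$

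*The growth bound.* Suppose that $\sigma_1\sqrt m\le1$. We have $P_{T+1}=\Delta_1$ and $P_t=\Delta_1-s_t\Delta_t$. Hence (4.6) and (W3) give $|P_t(x)|\le C(1+|x|)$ for all $t\le T+1$. By induction, every stored affine function is at most $\max_th_t$. Therefore

$$\pm P_{T+1}\le\Phi_\pm\le\max\{\gamma_\pm,\max_th_t\},$$

and the bound on $\Theta_\pm$ follows. ∎

## 5. COMPLEXITY OF NONLINEAR PROXIMAL METHODS

Call $q$ *admissible* if $1\le q\le\exp(2^{-14}l)$, and put $l_q=l/\log 8q$. The value $q=1$ is always admissible.

**Theorem 5.1.** *Fix any norm on $\mathbb R^l$ and an admissible $q$. For every method of width $q$ with $k\ge1$ rounds, there is a convex program with $C^1$ objective functions, satisfying Assumptions A and B, on which*

$$\operatorname{Gap}(\bar u)\ge\frac ck\,e^{-Ck/l_q}.\tag{5.1}$$

*Consequently, $N_q(\varepsilon)\ge c\,\Gamma(l_q,\varepsilon)\ge c\,\Gamma(l,\varepsilon)/\log 8q$ for all $\varepsilon>0$.*

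*Proof.* Take $V,\pi,d$ from Lemma 2.2(iii). Let $\mathbb X=\mathbb Y=\mathbb R^{\dim V}$, let $A$ be an isomorphism onto $V$, and put $B=-A$, $b=0$ and $\Pi=\pi A$. We use the objective $\Theta_+(\Pi x)+\Theta_-(\Pi y)$.

The answer to a query $M$ is determined by the answer, in (4.1), to the monotone query with graph

$$\{(\Pi x,\mu)\mid\Pi^\top\mu\in M(x)\}.$$

So the given method induces a method for (4.1) with output $(\Pi\bar x,\Pi\bar y)$.

Put

$$m_0=\max\Big\{1,\Big\lfloor\frac d{2048\log 8q}\Big\rfloor\Big\},\quad m=\min\{k,m_0\},\quad J=\Big\lceil\frac{2k}m\Big\rceil,\quad\sigma_1=\frac1{4C_0\sqrt m}.$$

If $q\ge2$, admissibility gives $d\ge2048\log 8q$. Lemma 4.2 therefore applies in all cases. Lemma 4.3 then yields $\Theta_\pm$, $\hat x$, $\hat\lambda$ and $x'$ with $|\hat x|,|\hat\lambda|\le1/(2C_0)$ and $|x'|\le1$.

Lift $\hat x$ and $x'$ through $\Pi$ to points $x^*$ and $x''$ with $\|Ax^*\|\le\frac12$ and $\|Ax''\|\le1$. By the Hahn–Banach theorem, the functional $v\mapsto\hat\lambda^\top\pi v$ on $V$ extends to some $\lambda^*$ with $\|\lambda^*\|_*\le\frac12$. Assumption B holds with $u^*=(x^*,x^*)$ and this $\lambda^*$.

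Test the gap at $u'=(x'',x'')$ and use $\|A(\bar x-\bar y)\|\ge-\hat\lambda^\top\Pi(\bar x-\bar y)$. Then (4.5) gives

$$\operatorname{Gap}(\bar u)\ge256^{-2J}\sigma_1^2/128.$$

Since $\sigma_1^2\ge c/k$ and $J\le3+2k/m_0\le3+Ck/l_q$, this proves (5.1).

If the right side of (5.1) is at most $\varepsilon$, then

$$\log\Big(1+\frac1{l_q\varepsilon}\Big)\le\frac{Ck}{l_q}+\log\Big(1+\frac k{c\,l_q}\Big)\le\Big(C+\frac1c\Big)\frac k{l_q}.$$

This gives the bound on $N_q(\varepsilon)$. ∎

We can now state the main theorem.

**Theorem 5.2.** *Suppose that the norm is Euclidean and $0<\varepsilon\le1$, or that the norm is arbitrary and $0<\varepsilon\le1/l$. Then*

$$c\,l\log\Big(1+\frac1{l\varepsilon}\Big)\le N_1(\varepsilon)\le C\,l\log\Big(1+\frac1{l\varepsilon}\Big).$$

*Proof.* Combine Theorems 3.3 and 5.1. ∎

For general norms, the restriction on $\varepsilon$ cannot be removed. The example below uses a random tree of directions, in the spirit of tree codes [14].

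**Theorem 5.3.** *If $1/l\le\varepsilon<c$, there is a norm on $\mathbb R^l$ for which*

$$N_1(\varepsilon)\ge c\,(l/\log 2l)^{1/3}\,\varepsilon^{-2/3}.$$

*This exceeds $\Gamma(l,\varepsilon)$ by a factor of order $(l\varepsilon/\log 2l)^{1/3}$.*

*Proof.* It suffices to find, for each $1\le k\le l$, a norm for which every method of width one with $k$ rounds has worst-case gap at least

$$c\min\Big\{1,\sqrt{l/(k^3\log 2l)}\Big\}.\tag{5.2}$$

Put $m=k$, $T=3k$, $h=\lceil32\log 4T\rceil$ and $n=Th$. If $l<n$, then (5.2) follows from (5.1) for any norm.

Otherwise, take $n$ disjoint blocks of $d_0=\lfloor l/n\rfloor$ coordinates. For each $j\le n$ and each sign sequence $(\xi_1,\dots,\xi_{j-1})$, independently choose a vector $v_j(\xi)$ supported on block $j$, with independent random entries $\pm d_0^{-1/2}$. For $\xi\in\{\pm1\}^n$, define

$$e_t(\xi)=\frac\sigma{\sqrt h}\sum_{(t-1)h<j\le th}\xi_jv_j(\xi),\qquad\sigma^2=\frac1{4D},\qquad D=2+\frac{3T}{\sqrt{d_0}}.$$

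These steps are orthogonal and have length $\sigma_t=\sigma$, so (W2) and (W3) hold.

Fix $\xi$ and $\xi'$, and consider $U_1(\xi)^\top W_1(\xi')$. The partial sums of the $\theta_t$ lie in $[0,1]$. Hence the blocks up to and including the first disagreement of $\xi$ and $\xi'$ contribute at most $2\sigma^2$ in absolute value. The other blocks contribute a sum of at most $nd_0$ independent signs, with coefficients of size at most $\sigma^2/(hd_0)$. By Hoeffding's inequality, its absolute value exceeds $3T\sigma^2/\sqrt{d_0}$ with probability at most $2e^{-9n/2}$. A union bound over the $4^n$ pairs allows us to fix the vectors $v_j$ so that

$$|U_1(\xi)^\top W_1(\xi')|\le D\sigma^2=\tfrac14\qquad\text{for all }\xi,\xi'.$$

With $\delta$ as in Lemma 4.3, define

$$\|v\|=2\max\Big\{\delta|v|,\ \max_\xi|W_1(\xi)^\top v|\Big\}.$$

Then $\|U_1(\xi)\|\le\frac12$ and $\|W_1(\xi)\|_*\le\frac12$ for all $\xi$. Also $\|v\|\le\frac12$ whenever $|v|\le\delta$.

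Given a method, let the walker choose the signs $\xi_j$ at random against the opponent of Lemma 4.3, with $d=l$. The increment $|\omega^\top v_j|$ is at most the length of the part of $\omega$ in block $j$, and the squares of these lengths sum to at most one. By Azuma's inequality, each of the $2T$ conditions in (W1) fails with probability at most $e^{-h/32}\le1/(4T)$. So the walker wins some play.

The resulting problem (4.1) satisfies Assumptions A and B, and $\|x'\|\le1$. By (4.5), the gap is at least $1/(512D)$. Since $D\le2+C\sqrt{k^3\log(2l)/l}$, this proves (5.2). ∎

Finally, we apply the construction to the minimization of a single function.

**Corollary 5.4.** *Let $q$ be admissible. Consider deterministic methods that obtain the value and gradient of a convex $C^1$ function on $\mathbb R^l$ at $q$ points per round.*

(i) *Minimizing over $\mathbb B^l$, to accuracy $\varepsilon<c$, every such function that is 1-Lipschitz on $\mathbb B^l$ requires at least $c\,\Gamma(l_q,\varepsilon)$ rounds. For $\varepsilon\le l^{-2}$, this is at least $c\,l\log(1/\varepsilon)/\log 8q$.*

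(ii) *The latter bound also holds for minimization over $[-1,1]^l$ of functions that map this cube into $[0,1]$, provided that $\varepsilon<c$ and $\varepsilon\le l^{-3}$.*

*Proof.* A round of evaluations of $\Theta=\Theta_++\Theta_-$ is simulated by one round of width $q$ in (4.1). Use the parameters in the proof of Theorem 5.1, with $d=l$ and $C_0=1$, and take $\bar y=\bar x$. Then $|x'|\le1$. Convexity and (4.5) give, for $k\ge1$,

$$\Theta(\bar x)-\Theta(x')\ge\frac ck\,e^{-Ck/l_q}.$$

The case $k=1$ also excludes methods that make no query, since $\varepsilon<c$.

By Lemma 4.3, $|\Theta|\le C$ on $2\mathbb B^l$, so $\Theta$ is $C$-Lipschitz on $\mathbb B^l$. Also $|\Theta|\le Cl$ on the cube. Normalize $\Theta$ and argue as at the end of the proof of Theorem 5.1. This gives $k\ge c\,\Gamma(l_q,\varepsilon)$ in case (i) and $k\ge c\,\Gamma(l_q,l\varepsilon)$ in case (ii). Since $l_q\le l$, both are at least $c\,l_q\log(1/\varepsilon)$ in the stated ranges. ∎

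For $q=1$, the center of gravity method attains $O(l\log(1/\varepsilon))$ [12]. So, at these accuracies, polynomially many parallel evaluations speed up deterministic convex minimization by at most a factor $O(\log l)$.

## 6. CONCLUDING REMARKS

We have determined, up to absolute constants, how many subproblems a deterministic nonlinear proximal method needs, for the Euclidean norm with $\varepsilon\le1$ and for every norm with $\varepsilon\le1/l$. In these cases, the improvement on the rate $1/k$ can be obtained entirely by choosing where each quadratic sweep is centered.

The bounds count subproblems only, and they ignore the cost of the barycenters and the stopping test in Section 3. They are also worst-case bounds, with a hard problem that depends on the number of rounds. A well-chosen Bregman function can still make a subproblem cheaper or help on a particular problem.

Three questions remain open. First, for $1/l<\varepsilon<c$, we locate the complexity of the worst norm only between $l^{1/3}\varepsilon^{-2/3}$ and $(l/\varepsilon)^{1/2}$, up to logarithms. Second, we do not know whether the saving of $\log 8q$ allowed by Theorem 5.1 can be attained. Third, our lower bounds do not cover randomized methods.
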